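# A nearly optimal derivative-free method for regular underdetermined nonlinear systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ equations in $n\ge m$ unknowns. Suppose that, on a suitable ball around the initial point, the Jacobian is Lipschitz continuous and has condition number at most $\kappa$ in the maximum norm, with known bounds. We define a randomized method that computes each damped Newton step from an expected number $O((n-m+\kappa)\log^4(2n\kappa))$ of function values. No sparsity, symmetry or monotonicity is assumed. If the Kantorovich number is at most one and $\kappa$ exceeds a constant, we prove that $n-m+\min\{m,\kappa\}$ evaluations are necessary and sufficient, up to logarithmic factors, to find an accurate solution in the ball. The corresponding formula is obtained for every $\ell_p$ norm. Only evaluations are counted; when $m<n$, the method solves nonconvex auxiliary problems.

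**Mathematical subject classification:** Primary: 65H10; Secondary: 65Y20, 90C56.

**Key words:** underdetermined nonlinear systems, derivative-free methods, secant equations, evaluation complexity, randomized algorithms.

## 1 Introduction

We ask how many values of a continuously differentiable function $F:\mathbb R^n\to\mathbb R^m$, $m\le n$, are needed to solve

$$F(x)=0 \tag{1}$$

when its Jacobian $J(x)$ cannot be computed. One evaluation returns the exact vector $F(x)$. The question arises in the restoration phase of constrained optimization [17], which seeks a nearly feasible point at a distance $O(\|F(x_0)\|)$ from the current point $x_0$.

Echebest, Schuverdt and Vignau [8], building on [15, 16], proposed two methods for (1). One applies fixed sparse matrices to the residual, and the other updates a Broyden model of the Jacobian. Both avoid spending $n$ evaluations on every iteration, but their analysis does not bound the total number of evaluations.

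For a Lipschitz and uniformly surjective Jacobian, such a bound follows from the damped Newton method of Polyak and Tremba [19], at a cost of $n$ finite differences per step. Fewer suffice for sparse Jacobians, with a known pattern [5] or an unknown one [9]; see also [2]. On the other hand, Dereziński, Epperly and Meyer [7] proved that an orthogonal linear system can require $n/2$ matrix-vector products when the transpose is unavailable. We know of no published bound sublinear in $n$ that uses only the conditioning of the Jacobian.

In the present paper we determine how the cost depends jointly on the number of equations, the number of unknowns and the condition number. Use the maximum norm, scale $F$ so that $\|J(x)\|_\infty\le1$, and suppose that $J(x)$ has a right inverse of norm at most $\kappa$. We show that a damped Newton step costs

$$n-m+\min\{m,\kappa\} \tag{2}$$

evaluations, up to logarithmic factors (Theorem 4.2). Thus the number of degrees of freedom and the condition number enter linearly, and they add. The hard matrices of [7] have $\kappa$ of order $n$, in agreement with (2). The upper bound holds for all absolute norms if the condition number is computed from the absolute values of the entries.

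For problems with Kantorovich number at most one and $\kappa$ above a constant, no method that returns an accurate nearby solution can improve on (2) by more than logarithmic factors. In the $\ell_p$ norm, with the ordinary condition number, the sharp quantity is $n-m+\min\{m,\kappa m^{2\theta}\}$, where $\theta=\min\{1/p,1-1/p\}$ (Theorem 5.1). Randomization is essential for (2) (Proposition 5.2).

The method rests on three ideas.

- It works on a block of right-hand sides and uses secant models of both the inverse and the Jacobian. With $N$ secant equations, each model gains a factor of about $\sqrt N$. For this reason $N\approx\kappa$ suffices.
- The kernel of the Jacobian is treated as an unknown term of rank $n-m$, and the estimates do not depend on the size of that term.
- The true right-hand side is hidden in a random block that the method generates itself. This supplies the secant equations for the inverse.

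We borrow Maurey's sampling argument [18], maximal volume selection [13], $p$-norm online learning [11] and the averaging of online predictions [4]. Online learning was used for quasi-Newton matrices in [14]. The third idea is related to random self-reduction [3].

Section 2 contains two lemmas on sketches and row selection. Section 3 defines the block reduction, and Section 4 defines and analyzes the derivative-free method. The lower bounds are in Section 5 and the conclusions in Section 6.

**Notation.**

- $q=n-m$. The letter $c$ denotes positive absolute constants that may change from line to line.
- $|x|$ and $|A|$ are taken entrywise, as are inequalities between vectors. The vector $\mathbf 1$ has all entries equal to one.
- $\|\cdot\|$ denotes fixed *absolute* norms on $\mathbb R^n$ and $\mathbb R^m$, so that $|x|\le|y|$ implies $\|x\|\le\|y\|$. It also denotes the induced matrix norms. We rescale the coordinates so that $\|e_i\|=1$. Then $\|x\|_\infty\le\|x\|\le\|x\|_1$.
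- $\|A\|_+=\|\,|A|\,\|$. This norm is submultiplicative and $\|A\|\le\|A\|_+$, with equality for $\ell_1$ and $\ell_\infty$.
- $X_i$ is row $i$ of $X$, $\rho(X)=(\|X_i\|_2)_i$, and $[X]=\|\rho(X)\|$. Then $[\cdot]$ is a norm, $\rho(BX)\le|B|\rho(X)$, and $\|Xu\|\le[X]\,\|u\|_2$.
- $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values of $X$, followed by zeros.

## 2 Gaussian sketches and row selection

A *sketch* is an $M\times N$ matrix $\Theta$ with independent Gaussian entries of mean zero and variance $1/N$. We use the following standard facts [6]. If $G$ is a $d\times N$ matrix with such entries and $d\le N/16$, then

$$\mathbb E\,\sigma_d(G)\ge\tfrac34,\qquad \mathbb P\big(\sigma_d(G)<\tfrac12\big)\le e^{-N/32},\qquad \mathbb P\big(\sigma_1(G)>2\big)\le e^{-N/32}. \tag{3}$$

If $f$ is 1-Lipschitz in the Frobenius norm, then $\mathbb P(f(G)\le\mathbb Ef(G)-t)\le e^{-Nt^2/2}$.

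By (3), the inequalities

$$\tfrac12\|v\|_2\le\|v\Theta\|_2\le2\|v\|_2 \tag{4}$$

hold on a fixed space of row vectors of dimension at most $N/16$, except with probability $2e^{-N/32}$.

Part (a) of the next lemma is classical. Part (b) replaces the condition of vanishing on the sketch by a rank condition.

**Lemma 2.1.** *Let $K\ge\log(3n)$ and $N\ge c_1(q+1)K$, where $c_1$ is a sufficiently large absolute constant. Let $\mathcal C$ be the absolutely convex hull of at most $n$ fixed row vectors $u_j\in\mathbb R^M$ with $\|u_j\|_2\le1$. With probability at least $1-e^{-K}$, a sketch $\Theta$ has both of the following properties.*

*(a) If $v\in\mathcal C$ and $v\Theta=0$, then $\|v\|_2\le c\sqrt{K/N}$.*

*(b) If $q\ge1$ and $V$ has $12q$ rows, all in $\mathcal C$, with $\operatorname{rank}(V\Theta)\le2q$, then $\sigma_{5q}(V)\le c\sqrt{K/N}$.*

**Proof.** Put $k=\lfloor N/(768K)\rfloor\ge N/(1536K)$. Let $\mathcal N$ be the set of averages of $k$ elements of $\{0,\pm u_j\}$, with repetitions allowed. It contains every $u_j$, and

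$$|\mathcal N|\le(2n+1)^k\le e^{N/768}.$$

Except with probability $2e^{N/768-N/32}$, all its elements satisfy (4). Assume that they do.

Each $v\in\mathcal C$ is the mean of a random element of $\{0,\pm u_j\}$. Averaging $k$ independent copies and computing the variance, we find $v'\in\mathcal N$ with

$$\|v-v'\|_2^2+\|(v-v')\Theta\|_2^2\le5/k. \tag{5}$$

If $v\Theta=0$, then $\|v'\|_2\le2\|v'\Theta\|_2\le2\sqrt{5/k}$. This proves (a).

For (b), fix a matrix $V'$ with $12q$ rows in $\mathcal N$. We claim that

$$\sigma_{4q}(V')\le2\sigma_{3q+1}(V'\Theta) \tag{6}$$

except with probability $e^{-qN/32}$. We may assume that $\operatorname{rank}V'\ge4q$. Restricting to the first $4q$ singular vectors gives

$$\sigma_{3q+1}(V'\Theta)\ge\sigma_{4q}(V')\,\sigma_{3q+1}(G),$$

where $G$ is a $4q\times N$ matrix as in (3).

Let $f(G)$ be the Frobenius distance from $G$ to the matrices of rank at most $3q$. This function is 1-Lipschitz, and

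$$\sqrt q\,\sigma_{4q}(G)\le f(G)\le\sqrt q\,\sigma_{3q+1}(G).$$

Thus $\mathbb Ef(G)\ge\frac34\sqrt q$, whereas $\sigma_{3q+1}(G)<\frac12$ implies $f(G)<\frac12\sqrt q$. Gaussian concentration proves the claim. There are at most $e^{qN/64}$ matrices $V'$, so (6) holds for all of them except with probability $e^{-N/64}$.

Now take $V$ as in (b), and approximate its rows as in (5) to obtain $V'$. Both $V-V'$ and $(V-V')\Theta$ have squared Frobenius norm at most $60q/k$. Their singular values of index $q+1$ are therefore at most $\sqrt{60/k}$.

We use Weyl's inequality $\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y)$ twice. First, $\sigma_{3q+1}(V'\Theta)\le\sqrt{60/k}$, because $\sigma_{2q+1}(V\Theta)=0$. Then, by (6),

$$\sigma_{5q}(V)\le\sigma_{4q}(V')+\sigma_{q+1}(V-V')\le3\sqrt{60/k}.$$

The exceptional probabilities sum to at most $e^{-K}$ if $c_1$ is large. □

**Lemma 2.2.** *Let $q\ge1$ and $\tau>0$. Suppose that every submatrix $S'$ formed by $12q$ rows of a matrix $S$ satisfies $\sigma_{6q}(S')\le\tau$. Then there are fewer than $12q$ rows of $S$ whose span is within Euclidean distance $\sqrt2\,\tau$ of every row of $S$.*

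**Proof.** If $\operatorname{rank}S<12q$, take rows that form a basis of the row space. Otherwise choose $12q-1$ rows that span a parallelepiped of maximal volume. Adjoin any row $v$ outside their span, and call the resulting matrix $S'$.

Let $\delta_j$ be the distance from row $j$ of $S'$ to the span of the others. It equals the volume spanned by all rows of $S'$ divided by the volume spanned by the others. By maximality, the distance $\delta$ corresponding to $v$ is the smallest one. Hence

$$\frac{12q}{\delta^2}\ge\sum_j\delta_j^{-2}=\operatorname{tr}\big((S'S'^T)^{-1}\big)=\sum_{j=1}^{12q}\sigma_j(S')^{-2}\ge\frac{6q}{\tau^2}.\qquad\square$$

## 3 Block reduction with inverse and direct secant models

In this section $A\in\mathbb R^{m\times n}$ is accessed through exact products $v\mapsto Av$. We assume that, for some unknown matrix $R$,

$$\|A\|_+\le1,\qquad AR=I_m,\qquad\|R\|_+\le\kappa. \tag{7}$$

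Then $\kappa\ge1$, and $\Pi=I_n-RA$ has rank $q$.

We first consider an auxiliary problem. A matrix $Z\in\mathbb R^{n\times M}$ is unknown. We are given $Y=AZ$, three independent sketches $\Theta_1,\Theta_2,\Theta_3$, and the products $Z\Theta_i$. We want to halve the residual of the system $AX=Y$. Section 4 explains how these data are obtained.

Put $r=1+1/\log(3n)\in(1,2)$, and write $a\circ s$ for the entrywise product.

**Algorithm 1.** *Block reduction*

Given $\kappa$, $Y$, and $\Theta_i$, $Z\Theta_i$ for $i=1,2,3$. If $Y=0$, return $X=0$.

**Step 1:** *Inverse model.* Find $B\in\mathbb R^{n\times m}$ such that

$$\|B\|_+\le\kappa,\qquad\operatorname{rank}\big((Z-BY)\Theta_1\big)\le q.$$

Write $D=Z-BY$, and compute $Y'=Y-ABY=AD$.

**Step 2:** *Low rank correction.* Among the matrices $C\in\mathbb R^{n\times n}$ with at most $12q$ nonzero columns, choose one that minimizes $[(D-CD)\Theta_2]$. Write $E=D-CD$, and set

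$$s=2\rho(E\Theta_2)+\frac{\kappa[Y]}{n\sqrt N}\mathbf 1.$$

Compute $W=AC$ and $AE\Theta_3$.

**Step 3:** *Direct models.* For $t=1,\dots,N$:

- Let $A^{(t)}$ agree with $A$ on the columns of $E\Theta_3$ and on $z_1,\dots,z_{t-1}$. Subject to these equations, each row minimizes $\|A^{(t)}_i\circ s\|_r$.
- Choose $E^{(t)},\Xi^{(t)}\in\mathbb R^{n\times M}$ that minimize $[Y'-A^{(t)}E^{(t)}-W\Xi^{(t)}]$ subject to $\rho(E^{(t)})\le s$.
- Draw a standard Gaussian vector $g_t\in\mathbb R^M$, set $z_t=E^{(t)}g_t$, and compute $Az_t$.

**Step 4:** Return $X$ and $AX$, where

$$X=BY+\frac1N\sum_{t=1}^N\big(E^{(t)}+C\Xi^{(t)}\big).$$

The matrices $D$ and $E$ are unknown, but the algorithm needs only their products with the sketches, which are known. Step 1 is feasible with $B=R$, since $Z-RY=\Pi Z$. All the minima are attained, and all choices are made by fixed measurable rules. At most $2M+2N+12q$ products with $A$ are used.

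**Proposition 3.1.** *Assume (7). Let $K\ge\log(3n)$ and $N\ge c_0(q+\kappa)K^2$, where $c_0$ is a sufficiently large absolute constant. For every fixed $Z$, Algorithm 1 gives*

$$[Y-AX]\le\tfrac12[Y]$$

*with probability at least $1-6nNe^{-K}$.*

**Proof.** Assume $Y\ne0$.

*The inverse model.* We first show that, except with probability $2e^{-K}$,

$$\rho(E)\le s,\qquad\|s\|\le c\kappa\sqrt{K/N}\,[Y]. \tag{8}$$

Define

$$\omega=|R-B|\rho(Y)+\frac{\kappa[Y]}n\mathbf 1,\qquad\Omega=\operatorname{diag}(\omega).$$

Then $\|\omega\|\le3\kappa[Y]$, and

$$\Omega^{-1}D=V+\Omega^{-1}\Pi Z,\qquad\text{where } V=\Omega^{-1}(R-B)Y.$$

The rows of $V$ lie in the absolutely convex hull of the normalized nonzero rows of $Y$, a set that does not depend on $\Theta_1$. Step 1 gives $\operatorname{rank}(V\Theta_1)\le2q$. Apply Lemma 2.1 to this set and to $\Theta_1$.

If $q\ge1$, part (b) and Weyl's inequality show that any $12q$ rows of $\Omega^{-1}D$ form a matrix with $\sigma_{6q}\le c\sqrt{K/N}$. By Lemma 2.2, there is a matrix $C_*$ with at most $12q$ nonzero columns such that

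$$\rho(D-C_*D)\le c\sqrt{K/N}\,\omega. \tag{9}$$

If $q=0$, part (a) gives (9) with $C_*=0$.

The matrix $D$ is independent of $\Theta_2$. Except with probability $2n^{12q+1}e^{-N/32}\le e^{-K}$, the sketch $\Theta_2$ satisfies (4) on the span of every set of at most $12q+1$ rows of $D$. Each row of $E$ or of $D-C_*D$ lies in such a span. Therefore $\rho(E)\le s$, and

$$[E\Theta_2]\le[(D-C_*D)\Theta_2]\le2[D-C_*D].$$

Together with (9), this proves (8).

*The direct models.* Condition on sketches $\Theta_1,\Theta_2$ for which (8) holds. Put $\gamma=|A|s$, so that $\|\gamma\|\le\|s\|$. Step 4 gives

$$Y-AX=\frac1N\sum_t\big(Y'-A^{(t)}E^{(t)}-W\Xi^{(t)}\big)-\frac1N\sum_t\big(A-A^{(t)}\big)E^{(t)}. \tag{10}$$

We bound the two averages separately.

Fix a row $i$, and write $a=A_i\circ s$ and $a_t=A_i^{(t)}\circ s$. Define $A^{(N+1)}$ by the rule in Step 3. The choice of $r$ gives $\|v\|_r\le\|v\|_1\le e\|v\|_r$ on $\mathbb R^n$. Since $A$ satisfies all the secant equations,

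$$\|a_t\|_r\le\|a\|_r\le\gamma_i,\qquad\|a-a_t\|_1\le4\gamma_i. \tag{11}$$

Thus row $i$ of $(A-A^{(t)})E$ lies in $4\gamma_i$ times the absolutely convex hull of the vectors $E_j/s_j$. It is also annihilated by $\Theta_3$. By Lemma 2.1(a), except with probability $e^{-K}$, its Euclidean norm is at most $c\gamma_i\sqrt{K/N}$ for all $i$ and $t$.

The pair $(E,D)$ is feasible in the second minimization of Step 3, and $Y'=AE+WD$. Consequently,

$$[Y'-A^{(t)}E^{(t)}-W\Xi^{(t)}]\le[(A-A^{(t)})E]\le c\sqrt{K/N}\,\|s\|. \tag{12}$$

For the second average, let $v_t$ be row $i$ of $(A-A^{(t)})E^{(t)}$. It is determined before $g_t$ is drawn, and $\|v_t\|_2\le4\gamma_i$ by (11). We may assume that $\gamma_i>0$.

The function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex with respect to $\|\cdot\|_r$ [1]. The vector $a_t$ minimizes it over an affine set that contains $a_{t+1}$. Hence

$$\|a_{t+1}\|_r^2\ge\|a_t\|_r^2+(r-1)\|a_{t+1}-a_t\|_r^2.$$

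Summing and using (11), we get $\sum_t\|a_{t+1}-a_t\|_1^2\le e^2K\gamma_i^2$.

Except with probability $2nNe^{-K}$, we have $|z_t|\le\sqrt{2K}\,s$ for all $t$. Since $v_tg_t=(A^{(t+1)}-A^{(t)})_i\,z_t$, it follows that

$$\sum_t(v_tg_t)^2\le2e^2K^2\gamma_i^2. \tag{13}$$

Put $y_t=\|v_t\|_2^2/(16\gamma_i^2)\in[0,1]$. Conditionally on the past,

$$\mathbb E\exp\Big(-\frac{(v_tg_t)^2}{16\gamma_i^2}\Big)=(1+2y_t)^{-1/2}\le e^{-y_t/2}.$$

Iterating this estimate and applying Markov's inequality gives, except with probability $e^{-K}$,

$$\tfrac12\sum_t\|v_t\|_2^2\le\sum_t(v_tg_t)^2+16K\gamma_i^2.$$

By (13) and the Cauchy–Schwarz inequality, $\|N^{-1}\sum_tv_t\|_2\le cK\gamma_i/\sqrt N$. We take a union bound over the $m$ rows. Then (10), (12) and (8) yield

$$[Y-AX]\le\frac{cK}{\sqrt N}\|s\|\le\frac{c\kappa K^{3/2}}N[Y]\le\tfrac12[Y]$$

if $c_0$ is large. The total exceptional probability is at most $(3+2nN+m)e^{-K}\le6nNe^{-K}$. □

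**Remark 3.2.** When $m=n$, Step 1 imposes the inverse secant equations $BY\Theta_1=Z\Theta_1$, Step 2 has $C=0$, and all subproblems are convex. When $m<n$, Steps 1 and 2 are nonconvex. Solving them requires no evaluations, and we make no claim about their arithmetic cost.

## 4 The derivative-free Newton method

### 4.1 Computing a Newton direction

Algorithm 1 needs sketches of an unknown solution. To supply them, we add a small multiple of the desired solution to a known Gaussian matrix, in a direction orthogonal to all the sketches. The resulting block is almost independent of the sketches.

**Algorithm 2.** *Approximate solution of $Ad=b$*

Given $\kappa$ and $b$, scaled so that $\|b\|=1$. Set

$$K=\lceil3\log_2(32\kappa n)\rceil,\quad N=\lceil c_0(q+\kappa)K^2\rceil,\quad M=3NK+q+1,\quad\eta=\frac1{8\kappa n}.$$

**Step 1:** If $M>n$, compute all the columns of $A$ and return a solution of least norm.

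**Step 2:** Draw $3K$ independent sketches. Let $H\subset\mathbb R^M$ be the orthogonal complement of all their columns. Draw a standard Gaussian vector $w\in H$ and, independently, a standard Gaussian matrix $G\in\mathbb R^{n\times M}$. Set

$$Y=AG+\eta bw^T,\qquad X=0.$$

**Step 3:** Repeat $K$ times, each time with three unused sketches $\Theta_i$: call Algorithm 1 with right-hand side $Y-AX$ and sketch data $(G-X)\Theta_i$, and add its output to $X$.

**Step 4:** Return a vector $d\in\operatorname{range}(X-G)$ of least norm subject to $\|Ad-b\|\le1/16$.

If any subproblem is infeasible, the algorithm returns $d=0$. Products with vectors in the span of earlier queries are computed by linearity, so at most $n$ products are ever requested. In particular, Step 4 needs none.

**Theorem 4.1.** *Assume (7) and $b\ne0$. Algorithm 2 uses at most $\min\{n,\ c(q+\kappa)\log^4(2n\kappa)\}$ products with $A$. With probability at least $3/4$, its output satisfies*

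$$\|Ad-b\|\le\tfrac1{16}\|b\|,\qquad\|d\|\le\tfrac{17}{16}\|R\|\,\|b\|.$$

**Proof.** The case $M>n$ is immediate, so assume $M\le n$. The number of products is at most $M+K(2M+2N+12q)\le c(q+\kappa)K^4$.

Put $x=Rb$ and $Z=G+\eta xw^T$. Then $AZ=Y$, and $Z\Theta_i=G\Theta_i$ for every sketch. Each call in Step 3 is therefore Algorithm 1 applied to the current block $Z-X$.

Let $\Theta$ denote all the sketches, and let $g$ denote all the vectors $g_t$. The final $X$ is a function of $(Z,\Theta,g)$ alone. Almost surely $\dim H=q+1>\operatorname{rank}\Pi$. We can thus choose a Euclidean unit vector $u\in H$, as a function of the same variables, such that

$$\Pi(Z-X)u=0. \tag{14}$$

Consider the event

$$[A(Z-X)]\le16\,n^{3/2}2^{-K},\qquad|w^Tu|\ge\tfrac1{16}. \tag{15}$$

We first estimate its probability under an auxiliary law, in which $Z$ is standard Gaussian and independent of $(\Theta,w,g)$. Under that law:

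- The block in each call is independent of the sketches of that call. By Proposition 3.1, all calls halve the residual, except with probability $6nNKe^{-K}\le2n^2e^{-K}\le1/16$.
- We have $\mathbb E[AZ]\le\mathbb E[Z]\le n\sqrt M\le n^{3/2}$. Hence $[AZ]\le16n^{3/2}$, except with probability $1/16$.
- Given $(Z,\Theta,g)$, the variable $w^Tu$ is standard Gaussian. Hence $|w^Tu|\ge1/16$, except with probability $1/16$.

Under the actual law, given $(\Theta,w,g)$, the matrix $Z$ is a standard Gaussian matrix shifted by $\eta xw^T$. A shift of Euclidean length $\mu$ changes a standard Gaussian law by at most $\mu/2$ in total variation. The two joint laws of $(Z,\Theta,w,g)$ thus differ by at most

$$\tfrac12\eta\|x\|_2\,\mathbb E\|w\|_2\le\tfrac12\eta\kappa\sqrt n\sqrt{q+1}\le\tfrac1{16}.$$

So (15) has probability at least $3/4$ under the actual law.

On this event define $\bar d=(X-G)u/(\eta w^Tu)$. By (14), $(Z-X)u=RA(Z-X)u$. Therefore

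$$\|x-\bar d\|=\frac{\|(Z-X)u\|}{\eta|w^Tu|}\le2048\,\kappa^2n^{5/2}2^{-K}\le\tfrac1{16}.$$

Since $\|A\|\le1$, the vector $\bar d$ is feasible in Step 4. Since $\|R\|\ge1$, its norm is at most $\frac{17}{16}\|R\|$. □

### 4.2 The nonlinear iteration

We make the following assumption, with known constants $L>0$ and $1\le\beta\le\kappa$.

**Assumption A.** The function $F$ is continuously differentiable on the ball

$$\mathcal B=\{x:\|x-x_0\|\le5\beta\|F(x_0)\|\}.$$

For all $x,x'\in\mathcal B$, the matrix $J(x)$ has a right inverse $R(x)$, and

$$\|J(x)\|_+\le1,\quad\|R(x)\|\le\beta,\quad\|R(x)\|_+\le\kappa,\quad\|J(x)-J(x')\|\le L\|x-x'\|.$$

The first bound only fixes the scale of $F$. In the maximum norm one may take $\beta=\kappa$. We call $h=L\beta^2\|F(x_0)\|$ the *Kantorovich number*.

Algorithm 2 uses exact ranks and exact equations. To apply it with finite differences, we add a small random term that masks the truncation error. The step length below is of the type used in [19].

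**Algorithm 3.** *Derivative-free Newton method*

Given $x_0$, $\beta$, $\kappa$, $L$ and $0<\epsilon\le1/2$. Set $k\leftarrow0$ and

$$\zeta=\frac1{128\kappa n^2},\qquad\delta=\min\Big\{\frac{\zeta}{2Ln^3},\ \frac{\beta\|F(x_0)\|}n\Big\}.$$

**Step 1:** If $\|F(x_k)\|\le\epsilon\|F(x_0)\|$, stop.

**Step 2:** Compute $d$ by applying Algorithm 2 to $\frac12J(x_k)d=-\frac12F(x_k)$, with $3\kappa$ in place of $\kappa$. Orthonormalize its queries successively. For each new Euclidean unit vector $v$, replace $J(x_k)v$ by

$$\frac{F(x_k+\delta v)-F(x_k)}{\delta}+\zeta\xi, \tag{16}$$

where $\xi\in\mathbb R^m$ is a new standard Gaussian vector. Obtain all other products by linearity.

**Step 3:** Set $\alpha_k=\min\{1,\ 1/(8L\beta^2\|F(x_k)\|)\}$. Test, in this order,

$$\|d\|\le2\beta\|F(x_k)\|,\qquad\|F(x_k+\alpha_kd)\|\le(1-\alpha_k/2)\|F(x_k)\|. \tag{17}$$

If both hold, set $x_{k+1}=x_k+\alpha_kd$ and $k\leftarrow k+1$, and go to Step 1. Otherwise go to Step 2.

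**Theorem 4.2.** *Under Assumption A, Algorithm 3 evaluates $F$ only in $\mathcal B$. It stops almost surely, at a point $x$ with*

$$\|F(x)\|\le\epsilon\|F(x_0)\|,\qquad\|x-x_0\|\le4\beta\|F(x_0)\|.$$

*The expected number of evaluations is at most*

$$c\,\big(h+\log(1/\epsilon)\big)\,\min\big\{n,\ (n-m+\kappa)\log^4(2n\kappa)\big\}.$$

**Proof.** Write $f_k=\|F(x_k)\|$. By (17), $\|x_{k+1}-x_k\|\le4\beta(f_k-f_{k+1})$. Hence $\|x_k-x_0\|\le4\beta(f_0-f_k)$. Since $\|v\|\le\sqrt n$ in (16), all trial points and difference points lie in $\mathcal B$.

An accepted step with $\alpha_k<1$ decreases $f_k$ by at least $1/(16L\beta^2)$. An accepted step with $\alpha_k=1$ halves it. There are thus at most $16h+\lceil\log_2(1/\epsilon)\rceil$ accepted steps. It remains to show that each trial is accepted with conditional probability at least $1/2$.

Put $A=J(x_k)$. A trial is accepted whenever

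$$\|Ad+F(x_k)\|\le f_k/4,\qquad\|d\|\le2\beta f_k, \tag{18}$$

because then

$$\|F(x_k+\alpha_kd)\|\le(1-\tfrac34\alpha_k)f_k+2L\alpha_k^2\beta^2f_k^2\le(1-\tfrac12\alpha_k)f_k.$$

Suppose first that Step 2 receives exact products with $A'=A+\zeta\Gamma$, where $\Gamma$ is an independent standard Gaussian matrix. With probability at least $7/8$,

$$\|\zeta\Gamma\|_+\le\zeta\sum_{i,j}|\Gamma_{ij}|\le\frac1{16\kappa}.$$

In that case, with $R=R(x_k)$, the matrix $R'=R(I_m+\zeta\Gamma R)^{-1}$ is a right inverse of $A'$. The Neumann series gives $\|R'\|\le\frac{16}{15}\beta$ and $\|R'\|_+\le\frac{16}{15}\kappa$. Thus $A'/2$ satisfies (7) with the bound $3\kappa$.

By Theorem 4.1, except with an additional probability $1/4$, we have $\|d\|\le2\beta f_k$ and

$$\|Ad+F(x_k)\|\le\frac{f_k}{16}+\frac{\|d\|}{16\kappa}\le\frac{f_k}4.$$

So (18) has probability at least $5/8$ in this exact run.

In the exact run, each new query $v$ is orthogonal to the previous ones. Given the past, the answer $A'v$ is therefore Gaussian with mean $Av$ and covariance $\zeta^2I_m$. The answer (16) is Gaussian with the same covariance, and its mean differs from $Av$ by at most $L\delta n^{3/2}/2$ in Euclidean norm.

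There are at most $n$ queries. Coupling the answers one at a time, we can make the two runs agree except with probability $L\delta n^{5/2}/(4\zeta)\le1/8$. Since (18) depends only on the output $d$, it has probability at least $1/2$ in the actual run. □

## 5 Lower bounds

Fix $1\le p\le\infty$, let $p'$ be the conjugate exponent, and put $\theta=\min\{1/p,1/p'\}$. Positive constants $c_p$, $C_p$, $\kappa_p$ depend only on $p$.

In this section $\kappa$ bounds the *ordinary* condition number. Let $\mathcal F_p(m,n,\kappa)$ consist of the functions $F$ with $F(0)\ne0$ that have the following properties on the ball $\|x\|_p\le5\kappa\|F(0)\|_p$:

- $\|J(x)\|_p\le1$, and $J(x)$ has a right inverse of $\ell_p$ norm at most $\kappa$;
- $J$ has a Lipschitz constant $L$ with $L\kappa^2\|F(0)\|_p\le1$.

A method *succeeds* if it returns a point of this ball with $\|F(x)\|_p\le\epsilon\|F(0)\|_p$. Let $Q_p(m,n,\kappa,\epsilon)$ be the least $T$ such that some randomized method, using at most $T$ adaptive evaluations, succeeds with probability at least $2/3$ on every function in the class.

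**Theorem 5.1.** *Let $\kappa\ge\kappa_p$, with $\kappa_p\ge2$ sufficiently large, and let $0<\epsilon\le1/(2\kappa)$. Put*

$$\Delta=n-m+\min\{m,\ \kappa m^{2\theta}\}.$$

*Then*

$$\frac{c_p\Delta}{\log(2n)}\le Q_p(m,n,\kappa,\epsilon)\le c\,\Delta\log^4(2n\kappa)\log(1/\epsilon).$$

*For $p>1$, the logarithm in the lower bound can be omitted.*

**Proof.** *Upper bound.* Let $S$ have at most $n$ rows and at most $n$ columns. Its rows have $\ell_{p'}$ norm at most $\|S\|_p$, so $\|S\|_+\le n^{1/p}\|S\|_p$. Transposition gives the same bound with $n^{1/p'}$. Hence $\|S\|_+\le n^\theta\|S\|_p$.

It follows that $n^{-\theta}F$ satisfies Assumption A with $\beta=\kappa n^\theta$, with $\kappa n^{2\theta}$ in place of $\kappa$, and with $h=1$. Apply Theorem 4.2, and stop after three times its bound on the expected cost. If $n\ge2m$ or $\kappa m^{2\theta}\ge m$, then $n\le2\Delta$. Otherwise $q+\kappa n^{2\theta}\le2\Delta$. In both cases the upper bound follows.

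For the lower bound we use functions $F(x)=Ax-b$ with $b$ fixed, so that an evaluation is a product with $A$. Consider a successful method that uses $T$ evaluations. We have $T\ge1$, since no output is acceptable for both $A$ and $-A$. It suffices to treat the two terms of $\Delta$ separately.

*The condition number.* For $1\le k\le m/16$ there are $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{k\times m}$ with

$$VU=I_k,\qquad\|U\|_{2\to p}\|V\|_{p\to2}\le\gamma:=C_p\big(1+\sqrt k\,m^{-\theta}\big). \tag{19}$$

This is classical; compare [10]. For $p=1$ and $p=\infty$, use a coordinate embedding and the corresponding projection. For $2\le p<\infty$, let $U$ be standard Gaussian and let $V$ be its pseudoinverse. The Chevet–Gordon inequality [12] gives $\mathbb E\|U\|_{2\to p}\le\sqrt p\,m^{1/p}+\sqrt k$. By (3), $\|V\|_{p\to2}\le2m^{-1/p}$ with probability greater than $1/3$. Markov's inequality now gives (19). The case $1<p<2$ follows by transposition.

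Take $k=\lfloor\min\{m/16,\ c_p\kappa m^{2\theta}\}\rfloor$, with the constants chosen so that $9\gamma^2\le\kappa$. If $k=0$, the bound $T\ge1$ suffices. Otherwise, following the hidden rotation argument of [7], let $O$ be a uniformly random orthogonal $k\times k$ matrix. Set

$$A_0=I_m+U(O-I_k)V,\qquad A=\frac1{3\gamma}\begin{pmatrix}A_0&0\end{pmatrix},\qquad b=Ue_1.$$

The inverse of $A_0$ is obtained by replacing $O$ with $O^T$. Both matrices have norm at most $3\gamma$, so $F\in\mathcal F_p(m,n,\kappa)$.

Each evaluation can be simulated by one product with $O$. We count the evaluation at the output as one more product. Since $VA_0=OV$, success implies that $e_1$ is within Euclidean distance $\epsilon\gamma\le1/2$ of the span of these $T+1$ products.

We may assume $T+1\le k$. Orthonormalize the queries to $O$, adding new ones if they are dependent. Each answer is uniform on the unit sphere orthogonal to the earlier answers. Their span is therefore a uniformly random subspace, and the squared length of the projection of $e_1$ onto it has mean $(T+1)/k$. Hence $(T+1)/k\ge\frac23\cdot\frac34$, which gives $T\ge c_p\min\{m,\kappa m^{2\theta}\}$.

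*The degrees of freedom.* Put $\nu=q+1$. Since $T\ge1$, we may assume that $\nu$ is large. For $a\in\mathbb R^\nu$ with $\frac12\le\|a\|_{p'}\le1$, take

$$A=\begin{pmatrix}I_{m-1}&0\\0&2a^T/\kappa\end{pmatrix},\qquad b=e_m.$$

This function belongs to the class, and each evaluation reveals one linear measurement of $a$. On success, $2/\kappa$ times the last $\nu$ coordinates of the output is a vector $u$ with

$$\|u\|_p\le10,\qquad a^Tu\ge\tfrac12. \tag{20}$$

We may take the measurement vectors $v_1,\dots,v_T$ to be orthonormal. Let $g\in\mathbb R^\nu$ be standard Gaussian.

Suppose $p>1$. Let $a=c_p\nu^{-1/p'}g$, with the constant chosen so that $\|a\|_{p'}\to3/4$ in probability as $\nu\to\infty$. With probability tending to one, also $\|a\|_{2p'}\le C_p\nu^{-1/(2p')}$.

Obtain $u'$ from $u$ by setting its $\lceil\tau\nu\rceil$ entries of largest magnitude to zero. By Hölder's inequality,

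$$|a^T(u-u')|\le10\,\lceil\tau\nu\rceil^{1/(2p')}\|a\|_{2p'}\le\tfrac14$$

if $\tau=\tau(p)>0$ is small. Moreover, $\|u'\|_2\le10\sqrt\nu\,(\tau\nu)^{-1/p}$. By (20), we have $u'\ne0$ and $g^Tu'\ge c_p\sqrt\nu\,\|u'\|_2$ with probability at least $1/2$.

Treat $u'$ as one more query. The coordinates of $g$ along adaptively chosen orthonormal vectors are independent standard Gaussians. The projection of $g$ onto the span of $v_1,\dots,v_T,u'$ thus has mean squared length at most $T+1$. Hence $T+1\ge c_p\nu$.

Suppose $p=1$. Let $a=\tau g+\frac34e_I$, where $I$ is a uniformly random index and $\tau=1/(80\sqrt{\log\nu})$. With probability tending to one, $\|\tau g\|_\infty\le1/40$. Then $\frac12\le\|a\|_\infty\le1$, and (20) forces $u_I\ge1/3$. A vector with $\|u\|_1\le10$ has at most 30 such entries.

Let $P_i$ be the law of the run given $I=i$, and let $P_0$ be its law for $a=\tau g$. The chain rule for relative entropy gives

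$$\sum_i\mathrm{KL}(P_0\,\|\,P_i)=\frac9{32\tau^2}\,\mathbb E_0\sum_{t,i}(v_t)_i^2\le\frac T{\tau^2}.$$

By the inequalities of Pinsker and Jensen,

$$\tfrac23-o(1)\le\frac{30}\nu+\sqrt{\frac T{\tau^2\nu}}.$$

Hence $T\ge c\nu/\log\nu$. □

For square systems in the maximum norm with bounded $\kappa$, the upper bound is polylogarithmic in $n$. No deterministic method achieves this. In particular, the methods of [8] do not.

**Proposition 5.2.** *Let $(T+2)(T+3)\le2n$. For every deterministic method that uses $T$ evaluations, there is an affine $F\in\mathcal F_p(n,n,9)$ on which its output $x$ satisfies $\|F(x)\|_p\ge\|F(0)\|_p$.*

**Proof.** Choose disjoint index sets $I_0,\dots,I_{T+1}$ with $|I_j|=j+1$. Let $u_0=v_0$ be the canonical vector supported on $I_0$. Denote the queries by $x_1,\dots,x_T$ and the output by $x_{T+1}$.

Once $x_j$ is known, choose $v_j$ supported on $I_j$ and orthogonal to $x_1,\dots,x_j$, with $\|v_j\|_{p'}=1$. Choose $u_j$ supported on $I_j$ with $\|u_j\|_p=v_j^Tu_j=1$. With indices taken modulo $T+2$, define

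$$A=I_n+\sum_{j=0}^{T+1}(u_{j+1}-u_j)v_j^T,\qquad F(x)=\tfrac13(Ax-u_0).$$

Only the terms with index less than $j$ contribute to $Ax_j$, so each query can be answered when it is made.

The inverse of $A$ is $I_n+\sum_j(u_{j-1}-u_j)v_j^T$. Because the supports are disjoint, both matrices have norm at most 3. Finally, $v_0^TA=v_{T+1}^T$, and so $v_0^T(Ax_{T+1}-u_0)=-1$. □

## 6 Conclusions

For regular systems with Kantorovich number at most one and condition number above a constant, we have determined, up to logarithmic factors, the number of function values needed to find an accurate nearby solution in every $\ell_p$ norm. In the maximum norm it is $n-m+\min\{m,\kappa\}$. A large dense system with few degrees of freedom and a moderate condition number can therefore be solved with asymptotically far fewer evaluations than a single finite difference Jacobian requires. The lower bound for the term $n-m$ uses the requirement, natural in restoration methods, that the solution lie near the initial point.

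These are results on evaluation complexity in exact arithmetic. The constants are large, and no numerical experiments are reported. It remains open whether the same bound can be reached with polynomial arithmetic work when $m<n$. We have also not determined the exact logarithmic factors, or the best dependence on $h$ when $h$ is large.
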